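# Linearly Convergent Proximal Gradient Iterates Settle on One Manifold: Analytic Losses and Polyhedral Regularizers Without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract** Proximal methods are known to settle on a single active manifold when their limit is nondegenerate. At a degenerate limit, existing results only confine the iterates to a union of manifolds. We prove that nondegeneracy is not needed for settling when the loss is real analytic, the regularizer is polyhedral, and the iterates converge R-linearly. The result covers proximal gradient and, more generally, exact successive quadratic approximation with an analytic metric that strictly dominates the Hessian at the limit. The final manifold may be larger than that of the limit. In particular, proximal gradient with a constant step below the inverse Lipschitz constant changes its active set only finitely often on every Lasso problem, every $\ell_1$-regularized logistic regression problem, and every solvable quadratic program, convex or not. For the same methods and problem data, but with no assumption on the rate, we prove that manifold changes have density zero along any convergent run. Strongly convex examples show that both conclusions fail for $C^\infty$ losses, for undamped proximal Newton, and for a coordinate descent subproblem solver.

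**Keywords** Manifold identification · Degeneracy · Regularized optimization · Proximal gradient · Non-oscillation

## 1 Introduction

We study the regularized problem
$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\Psi(x),\tag{1}$$
where $f$ is smooth and possibly nonconvex, and $\Psi$ is convex, proper, and closed. Successive quadratic approximation (SQA) moves from $x^t$ along a minimizer of
$$Q_t(p):=\langle\nabla f(x^t),p\rangle+\tfrac12\langle p,H_tp\rangle+\Psi(x^t+p)-\Psi(x^t).\tag{2}$$
The choice $H_t=I/\alpha$ gives proximal gradient (PG), and $H_t=\nabla^2f(x^t)$ gives proximal Newton (PN).

A structured regularizer divides its domain into manifolds on which it is smooth. For the $\ell_1$ norm, these are the sets with a fixed sign pattern. Lee [13] showed that unit SQA steps land on the manifold of the limit $x^*$, even if (2) is minimized only roughly by one of the usual solvers. The resulting method, ISQA⁺, turns to smooth optimization once the manifold has stayed the same for $T$ iterations. Like the classical theory, that analysis assumes the nondegeneracy condition
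$$0\in\nabla f(x^*)+\operatorname{relint}\partial\Psi(x^*).\tag{3}$$
This condition cannot be checked in advance, and it can fail for an open set of starting points.

**Example 1** Let $\Psi=\|\cdot\|_1$ and run PG with $0<\alpha<1/2$.

(a) Let $f(x)=\frac12(x_1+x_2-2)^2$. The solutions form the segment from $(1,0)$ to $(0,1)$. PG preserves the region $\{x\ge0:\ x_1-x_2>1,\ x_1+x_2<3\}$. Every run starting there therefore converges to $(1,0)$, where (3) fails.

(b) Let $f(x)=\frac12(x-1)^2$ on $\mathbb R$ and $x^0>0$. Then $x^t=(1-\alpha)^tx^0$ never reaches the manifold $\{0\}$ of its limit.

By (b), we cannot expect to reach the manifold of a degenerate limit. A switching rule or a local spectral analysis needs something else, namely that the iterates stop changing manifolds. To our knowledge, it has not been known whether they do, even for PG on the Lasso.

In this work, we answer this question for analytic $f$ and for regularizers that are polyhedral up to an analytic term and an analytic change of coordinates. We consider exact SQA with $H_t=H(x^t)$, where $H$ is analytic and positive definite with $H(x^*)\succ\nabla^2f(x^*)$. We assume neither (3), convexity of $f$, nor isolation of $x^*$.

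- If the iterates converge R-linearly, the manifold changes only finitely often. In fact, every analytic function has an eventually constant sign along them (Theorem 1). For quadratic programs, the Lasso, and logistic regression, the rate assumption is automatic (Corollary 1).
- With no rate assumption, a run of $T$ equal manifolds appears within a bounded number of iterations from any point near $x^*$. Along any convergent run, manifold changes have density zero (Theorem 2).
- Without (3), the choice of method matters. Exact PN, and PN with a coordinate descent solver, can change the manifold at every iteration (Section 5).

Near $x^*$, the method is a nonlinear recursion projected onto a polyhedral cone. We show that the undecided slacks and multipliers either have a limiting direction or decay faster than every geometric sequence. In the first case, the cone can be replaced by a simpler one. In the second, they vanish after finitely many steps.

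### 1.1 Related Work

Finite identification under (3) goes back to work on gradient projection [1, 2]. It was extended to partly smooth functions in [10, 14, 16] and to inexact SQA in [13]. The spectral descriptions of the tail of PG in [16, 21] also assume nondegeneracy.

The closest results without (3) are those of Burke and Moré [3], Hale, Yin, and Zhang [9], Fadili, Malick, and Peyré [8], and Díaz et al. [5]. They place the late iterates in an exposed face or in a union of manifolds, and they apply to less smooth losses than ours. They allow infinitely many changes within that union, which is what we exclude. Another approach estimates the manifold of $x^*$ by thresholding [6, 23], and [23] contains an example like Example 1(b). That approach does not determine whether the unmodified iterates settle. Non-Zeno theorems for conewise linear differential equations [4] concern bounded time intervals rather than the whole trajectory.

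Theorem 1 is a discrete, nonsmooth relative of the non-oscillation problem for analytic gradient flows [12, 18]. Several of our tools are borrowed. The reduction to a critical cone is due to Robinson [20], and Lemma 3 is a form of the error bound of Luo and Tseng [17]. Combining an asymptotic expansion with a proof that flat terms vanish follows the strategy used for Dulac's problem [11]. Chains of ideals were used to control oscillation in [19]. The main new ingredient is Lemma 5, on projected recursions with polynomial forcing.

### 1.2 Outline

Section 2 states the assumptions and derives a normal form. Section 3 analyzes forced projected recursions, and Section 4 proves the main theorems. Section 5 gives counterexamples, and Section 6 concludes.

## 2 Preliminaries

The letters $C$ and $\kappa$ denote positive constants that may change between lines. The *order* of a sequence $a=(a_t)$ is
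$$\operatorname{ord}(a):=\limsup_{t\to\infty}\|a_t\|^{1/t}.$$
Thus $a_t\to0$ R-linearly exactly when $\operatorname{ord}(a)<1$. We call $a$ *flat* if $\operatorname{ord}(a)=0$. A flat sequence with $\|a_{t+1}\|\ge\kappa\|a_t\|$ for all $t\ge t_0$ vanishes for all $t\ge t_0$.

An *exponential polynomial* is a finite sum $\sum_i\lambda_i^tp_i(t)$ with polynomials $p_i$ and **positive** bases $\lambda_i$. This class is closed under sums, products, and shifts. The order of a nonzero member is its largest base, so a flat member vanishes identically. A nonzero scalar member eventually has a constant strict sign.

### 2.1 Algorithmic Framework

We analyze
$$x^{t+1}=x^t+\operatorname*{argmin}_pQ_t(p),\qquad H_t=H(x^t),\tag{4}$$
where $H(x)$ is symmetric and positive definite.

**Assumption 1** The point $x^*$ satisfies $0\in\nabla f(x^*)+\partial\Psi(x^*)$, and the following hold near $x^*$.

(a) $f$ and $H$ are real analytic, and $H(x^*)\succ\nabla^2f(x^*)$.

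(b) The convex function $\Psi$ equals $\psi+\theta\circ c$, where $\psi$ and $c$ are real analytic, $Dc(x^*)$ is surjective, and $\theta$ is proper, convex, and polyhedral.

For analytic $f$, part (a) covers PG with $\alpha<1/L_f$, where $L_f$ is a Lipschitz constant of $\nabla f$. If $f$ is also convex, it covers $H=\nabla^2f+\mu I$ with any fixed $\mu>0$. It implies $F(x^t+p)-F(x^t)\le Q_t(p)$ for $x^t$ near $x^*$ and small $p$, so the line search of [13] accepts the unit step there. Part (b) covers all polyhedral regularizers, the elastic net, and convex analytic constraints with linearly independent active gradients.

For $x\in\operatorname{dom}\Psi$ near $x^*$, let $\mathcal M_x$ be the set of $x'$ near $x^*$ with $\partial\theta(c(x'))=\partial\theta(c(x))$. This is the manifold relative to which $\Psi$ is partly smooth at $x$ [14]. Since $\theta$ is polyhedral, $\mathcal M_x$ is determined by the signs at $x$ of finitely many analytic functions. Throughout, signs take values in $\{-,0,+\}$.

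### 2.2 Basic Properties

Let $K$ be a polyhedral convex cone in a Euclidean space $E$. Write $P_K$ for the projection, $N_K$ for the normal cone, and $K^\circ$ for the polar. Set
$$L:=K\cap(-K),\qquad z^\perp:=z-P_Lz,\qquad\operatorname{rank}K:=\dim\operatorname{span}K-\dim L.$$
Since $z-P_Kz\in K^\circ\subset L^\perp$, for $l\in L$ and $u\in K$ we have
$$P_K(z+l)=P_Kz+l,\qquad P_LP_Kz=P_Lz,\qquad\|(P_Kz)^\perp\|\le\|z^\perp\|,\tag{5}$$
$$\|P_Kz\|\,\|u\|\ge\langle z,u\rangle.\tag{6}$$
For $\bar z\in E$ and $\bar w=P_K\bar z$, the critical cone is
$$K[\bar z]:=\{d\in K+\mathbb R\bar w:\ \langle d,\bar z-\bar w\rangle=0\}.$$
It is a face of a tangent cone of $K$, so there are only finitely many such cones. Its lineality space contains $L$ and $\bar w$.

**Lemma 1** *The maps $P_K$ and $P_{K[\bar z]}$ agree on an open set that contains $\bar z$ and is invariant under positive scaling and translation by $L$. If $K$ spans $E$ and $0\ne\bar z\in L^\perp$, then $\operatorname{rank}K[\bar z]<\operatorname{rank}K$.*

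*Proof* For small $d$, we have $P_K(\bar z+d)=\bar w+P_{K[\bar z]}d$ [7, Theorem 4.1.1]. The right side equals $P_{K[\bar z]}(\bar z+d)$. Homogeneity and (5) give the invariance. For the second claim, either $\bar w$ is a nonzero vector in $L^\perp$ and the lineality space grows, or $\bar z-\bar w\ne0$ and the span shrinks. ∎

Our normal form is
$$u_t\in K,\qquad u_{t+1}=P_K(z_t),\qquad z_t:=Au_t+g(u_t,u_{t+1}),\tag{7}$$
where $A$ is self-adjoint and positive definite, and $g$ is analytic near $0$ with $g(0)=0$ and $Dg(0)=0$. We may always assume that $K$ spans $E$, by restricting $A$ and $g$ to $\operatorname{span}K$ and projecting their values onto it.

**Lemma 2** *Under Assumption 1, $\|x^{t+1}-x^*\|\le C\|x^t-x^*\|$ for $x^t$ near $x^*$. Moreover, there is an analytic local diffeomorphism $\phi$ with $\phi(0)=x^*$ such that $u_t=\phi^{-1}(x^t)$ satisfies (7) whenever $x^{t-1}$ is close enough to $x^*$. Here $E$ is a subspace of $\mathbb R^n$ with a suitable inner product.*

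*Proof* The optimality condition of (4) is
$$-\nabla f(x^t)-H(x^t)(x^{t+1}-x^t)\in\partial\Psi(x^{t+1}).$$
Comparing it with $-\nabla f(x^*)\in\partial\Psi(x^*)$ and using monotonicity gives the first claim.

Choose $\phi$ so that $c\circ\phi$ is affine. Then $\Theta:=\theta\circ c\circ\phi$ is polyhedral, and
$$\partial\Psi(\phi(u))=\nabla\psi(\phi(u))+D\phi(u)^{-\top}\partial\Theta(u).$$
The optimality condition becomes $0\in\Gamma(u_t,u_{t+1})+\partial\Theta(u_{t+1})$, where
$$\Gamma(u,u'):=D\phi(u')^\top\big[\nabla f(\phi(u))+H(\phi(u))(\phi(u')-\phi(u))+\nabla\psi(\phi(u'))\big].$$
Let $v^*:=-\Gamma(0,0)\in\partial\Theta(0)$ and $K:=N_{\partial\Theta(0)}(v^*)$. Near $0$, the function $\Theta-\Theta(0)$ is the support function of $\partial\Theta(0)$. Near $v^*$, this polyhedron coincides with $v^*+K^\circ$. Hence, for $(u,v)$ near $(0,v^*)$,
$$v\in\partial\Theta(u)\iff v-v^*\in N_K(u).\tag{8}$$

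Let $J:=D\phi(0)$, and let $W$ be the Hessian at $0$ of $\psi\circ\phi+\langle\nabla f(x^*),\phi\rangle$. Then $\Gamma(u,u')+v^*=R_1u'-R_0u+r(u,u')$, where $r$ vanishes to second order and
$$R_0=J^\top(H(x^*)-\nabla^2f(x^*))J\succ0,\qquad R_1=J^\top H(x^*)J+W.$$
For small $u\in K$, (8) gives $v^*\in\partial\Theta(u)$. The corresponding subgradient of $\Psi$ at $\phi(u)$ is $-\nabla f(x^*)+J^{-\top}Wu+O(\|u\|^2)$. Monotonicity and scaling yield $\langle W(u-u'),u-u'\rangle\ge0$ for $u,u'\in K$. Thus $R_1$ is positive definite on $E:=K-K$.

Give $E$ the inner product $\langle R_1\cdot,\cdot\rangle$. Define $A$ and $g$ by $\langle R_1Au,v\rangle=\langle R_0u,v\rangle$ and $\langle R_1g,v\rangle=-\langle r,v\rangle$ for all $v\in E$. By (8), the optimality conditions at iterations $t-1$ and $t$ give (7). ∎

**Lemma 3** *Let $q(w)=\frac12\langle w,Bw\rangle-\langle b_0,w\rangle$ with $B$ self-adjoint. There are a finite set $\mathcal V\subset\mathbb R$ and $\delta>0$ such that*
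$$w\in K,\quad r\in\nabla q(w)+N_K(w),\quad\|r\|\le\delta\quad\Longrightarrow\quad\operatorname{dist}(q(w),\mathcal V)\le C\|r\|^2.$$
*If $b_0=0$, one can take $\mathcal V=\{0\}$ and $\delta=\infty$.*

*Proof* For some face $\Phi$ of $K$, the pair $(w,r)$ lies in the polyhedron
$$Z_\Phi:=\{(w,r):\ w\in\Phi,\ r-\nabla q(w)\in K^\circ\cap\Phi^\perp\}.$$
If $Z_\Phi$ has no point with $r=0$, its projection onto the $r$ variable is closed and misses a ball about $0$. We exclude all such faces by choosing $\delta$ small.

Otherwise, Hoffman's bound gives $(\bar w,0)\in Z_\Phi$ with $\|w-\bar w\|\le C\|r\|$. Since $\nabla q(\bar w)\perp\Phi$, we get $|q(w)-q(\bar w)|\le C\|r\|^2$. The value $q(\bar w)$ depends only on $\Phi$, because two such points satisfy
$$q(\bar w)-q(\bar w')=\tfrac12\langle\nabla q(\bar w)+\nabla q(\bar w'),\bar w-\bar w'\rangle=0.$$
If $b_0=0$, every $Z_\Phi$ contains $(0,0)$. ∎

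Write $A_L:=P_LA|_L$. This operator is self-adjoint and positive definite.

**Lemma 4** *Let $w_{t+1}=A_Lw_t+b_t+r_t$ in $L$, where $b$ is an exponential polynomial and $\operatorname{ord}(r)\le\sigma$ with $\sigma\ge0$. Then $\operatorname{ord}(w-e)\le\sigma$ for an exponential polynomial $e$ in $L$ satisfying $e_{t+1}=A_Le_t+b_t$.*

*Proof* Diagonalize $A_L$ and consider a coordinate with eigenvalue $\mu>0$. The forcing $b$ has a particular solution that is an exponential polynomial. The forcing $r$ has a particular solution of order at most $\sigma$, namely $\sum_{s<t}\mu^{t-1-s}r_s$ if $\mu\le\sigma$, and $-\sum_{s\ge t}\mu^{t-1-s}r_s$ if $\mu>\sigma$. What remains is a multiple of $\mu^t$. ∎

Finally, the implicit function theorem defines analytic maps $S$ and $\zeta$ near $0\in L$ by
$$S(w)=P_L\zeta(w),\qquad\zeta(w)=Aw+g(w,S(w)),\qquad S(0)=0.\tag{9}$$
Since $DS(0)=A_L$, the map $S$ is a local diffeomorphism of $L$.

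## 3 Projected Recursions with Forcing

The nonlinear term in (7) lets slowly decaying components drive faster ones. Resonances between their rates produce polynomial factors in $t$. After rescaling, the linear part may also have eigenvalues above one, even for convex problems. The next lemma allows for both effects.

**Lemma 5** *Let $K$ be a polyhedral convex cone, $A$ self-adjoint and positive definite, and $b$ a polynomial. Suppose that*
$$y_{t+1}=P_K(Ay_t+b(t)+\epsilon_t)\tag{10}$$
*for all large $t$, with $\operatorname{ord}(\epsilon)<1$ and $\operatorname{ord}(y)\le1$. Then $\operatorname{ord}(y-p)<1$ for some polynomial $p$.*

*Proof* We find the coefficients of $p$ from the highest degree down.

*Claim.* Let $k\ge\max\{\deg b,0\}$ be an integer. Suppose that either (i) $k>\deg b$ or (ii) $y_t=o(t^{k+1})$. Then $y_t/t^k$ converges, and it does so R-linearly if $k=0$.

*Step 1: a descent inequality.* Let $s_t:=t(t+1)\cdots(t+k-1)$, with $s_t=1$ if $k=0$. Put $w_t:=y_t/s_t\in K$ and $\Delta_t:=w_{t+1}-w_t$. Write
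$$(b(t)+\epsilon_t)/s_t=b_0+kb_1/t+\eta_t,$$
where $b_0$ is the coefficient of $t^k$ in $b$ and $\eta_t=O(t^{-2})$. For $k=0$, take $b_1=0$ and $\eta=\epsilon$. Then
$$(1+k/t)\,w_{t+1}=P_K(Aw_t+b_0+kb_1/t+\eta_t).\tag{11}$$
Define
$$q(w):=\tfrac12\langle w,(I-A)w\rangle-\langle b_0,w\rangle,\qquad m(w):=\tfrac k2\|w-b_1\|^2,$$
and abbreviate $q_t=q(w_t)$ and $m_t=m(w_t)$. The argument of the projection in (11), minus its projection, is
$$n_t:=\eta_t-\Delta_t-\nabla q(w_t)-\nabla m(w_{t+1})/t\ \in N_K(w_{t+1}).\tag{12}$$
Using $\langle n_t,\Delta_t\rangle\ge0$, $I-A\preceq I$, and convexity of $m$, we obtain
$$q_{t+1}-q_t+\frac{m_{t+1}-m_t}{t}\le\langle\eta_t,\Delta_t\rangle-\tfrac12\|\Delta_t\|^2\le\|\eta_t\|^2-\tfrac14\|\Delta_t\|^2.\tag{13}$$
With $G_t:=q_t+m_t/t$, this reads
$$G_{t+1}\le G_t-D_t+\|\eta_t\|^2,\qquad D_t:=\tfrac14\|\Delta_t\|^2+\frac{m_{t+1}}{t(t+1)}.\tag{14}$$
The residual $r_t:=\nabla q(w_{t+1})+n_t$ equals $\eta_t-A\Delta_t-\nabla m(w_{t+1})/t$. Since $\|\nabla m\|^2=2km$,
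$$\|r_t\|^2\le C(D_t+\|\eta_t\|^2).\tag{15}$$

*Step 2: $G_t$ has a finite limit.* By (14), the only alternative is $G_t\to-\infty$. Suppose this happens. Then $q_t\le G_t$ also tends to $-\infty$.

In case (i), $b_0=0$. Lemma 3, (15), and (14) give
$$-G_{t+1}\le-q_{t+1}\le C\big(G_t-G_{t+1}+\|\eta_t\|^2\big).$$
Hence $-G_t$ grows at least geometrically. This contradicts $-G_t\le C\|w_t\|^2$ and $\operatorname{ord}(w)\le1$.

In case (ii), $w_t=o(t)$. Lemma 3 forces $\|r_t\|>\delta$ for large $t$, so (14) and (15) give $G_t\le-\kappa t$. Expanding $\langle n_t,w_t\rangle\le0$ yields
$$(1+k/t)\langle\Delta_t,w_t\rangle\ge-2G_t-O(1+\|w_t\|)\ge\kappa t$$
for large $t$. Since $\|w_{t+1}\|^2-\|w_t\|^2\ge2\langle\Delta_t,w_t\rangle$, we get $\|w_t\|^2\ge\kappa t^2$, a contradiction.

Thus $G_t\to q_*\in\mathbb R$, $\sum D_t<\infty$, and $r_t\to0$. Square summability of $\Delta_t$ gives $w_t=o(\sqrt t)$. Therefore $m_t/t\to0$ and $q_t\to q_*$. Lemma 3 now gives, for large $t$,
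$$|q_{t+1}-q_*|\le C(D_t+\|\eta_t\|^2).\tag{16}$$

*Step 3: the case $k=0$.* Here $G_t=q_t$. Let $\tau_t:=\sum_{s\ge t}D_s$. By (14) and (16),
$$\tau_{t+1}\le C(\tau_t-\tau_{t+1})+C\sum_{s\ge t}\|\epsilon_s\|^2.$$
Hence $\operatorname{ord}(\tau)<1$. It follows that $\operatorname{ord}(\Delta)<1$, so $w_t$ converges R-linearly.

*Step 4: the case $k\ge1$.* Let $V_t:=t(G_t-q_*)$. Summing (14) over the tail gives $V_t\ge-O(t^{-2})$. Multiplying (13) by $t$ gives
$$V_{t+1}\le V_t-\tfrac t4\|\Delta_t\|^2+|q_{t+1}-q_*|+t\|\eta_t\|^2.$$
The last two terms are summable, by (16) and $\eta_t=O(t^{-2})$. So $V_t$ is bounded and $\sum t\|\Delta_t\|^2<\infty$. In particular, $tD_t\to0$. By (16), $m_t=V_t-t(q_t-q_*)$ is bounded, and hence so is $w_t$. Cauchy–Schwarz also gives
$$\sum_{s=t}^{2t}\|\Delta_s\|\to0.\tag{17}$$
Since $w_t$ is bounded and $\Delta_t\to0$, its set of cluster points is connected. We show that this set is finite.

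By (11), each cluster point $\bar w$ satisfies $\bar w=P_K\bar z$, where $\bar z:=A\bar w+b_0=\bar w-\nabla q(\bar w)$. Suppose two cluster points $\bar w,\bar w'$ have the same critical cone $\bar K=K[\bar z]=K[\bar z']$. Then $d:=\bar w-\bar w'$ lies in the lineality space of $\bar K$. Both $\nabla q(\bar w)$ and $\nabla q(\bar w')$ are orthogonal to $\bar K$, and hence so is $(I-A)d$.

Let $w_{t_j}\to\bar w$. By (17), $w_s\to\bar w$ uniformly over $t_j\le s\le2t_j$. For large $j$, Lemma 1 lets us replace $K$ by $\bar K$ in (11) at these indices. For $t_j<s<2t_j$, we then have $w_s\in\bar K$ and $n_s\in\bar K^\circ$. Thus $\langle n_s,d\rangle=0$, and
$$\langle\nabla q(w_s),d\rangle=\langle\nabla q(\bar w),d\rangle+\langle w_s-\bar w,(I-A)d\rangle=0.$$
So (12) gives
$$\langle\Delta_s,d\rangle=-\langle\nabla m(w_{s+1}),d\rangle/s+O(s^{-2}).$$
Summing over $t_j<s<2t_j$ and letting $j\to\infty$ yields $(\log2)\langle\nabla m(\bar w),d\rangle=0$. The same holds at $\bar w'$, and subtraction gives $k\|d\|^2=0$. There are finitely many critical cones, so there are finitely many cluster points. This proves the claim.

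*Step 5: lowering the degree.* Start with $k=\max\{\deg b,0\}+1$, so that (i) holds. Whenever $k\ge1$ and $y_t/t^k\to\bar w$, the argument of the projection in (10), divided by $t^k$, tends to $\bar z=A\bar w+b_0$, and $\bar w=P_K\bar z$. By Lemma 1, we may replace $K$ by $K[\bar z]$ for large $t$. This cone contains $\mathbb R\bar w$ and is orthogonal to $\bar z-\bar w$. Hence $y_t-t^k\bar w$ satisfies (10) with the cone $K[\bar z]$ and the polynomial
$$b(t)-t^kb_0-\big((t+1)^k-t^k\big)\bar w.$$
This polynomial has degree at most $k-1$, and $y_t-t^k\bar w=o(t^k)$. So (ii) holds with $k-1$ in place of $k$. Repeating down to $k=0$ proves the lemma. ∎

**Lemma 6** *Let $d_{t+1}=P_K(z_t)$ with $z_t=Ad_t+b_t+r_t$, where $b$ is an exponential polynomial. If $\operatorname{ord}(r)<\lambda:=\operatorname{ord}(z^\perp)<\infty$, then $z_t^\perp\ne0$ for large $t$, and $z_t^\perp/\|z_t^\perp\|$ converges.*

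*Proof* By (5), $\operatorname{ord}(d^\perp)\le\lambda$ and $P_Ld_{t+1}=P_Lz_t$. Lemma 4 gives an exponential polynomial $e$ in $L$ such that $y:=d-e$ has order at most $\lambda$. Again by (5),
$$y_{t+1}=P_K(z_t-e_{t+1}),\qquad z_t-e_{t+1}=Ay_t+b'_t+r_t,$$
where $b'_t:=b_t+Ae_t-e_{t+1}$. The sequence $z_t-e_{t+1}=P_Ly_{t+1}+z_t^\perp$ has order at most $\lambda$. So the exponential polynomial $b'$ has no base above $\lambda$.

Thus $\lambda^{-t}y_t$ satisfies the hypotheses of Lemma 5 with the operator $A/\lambda$. It follows that $\lambda^{-t}z_t^\perp$ is a polynomial plus a sequence of order below one. That polynomial is nonzero because $\operatorname{ord}(z^\perp)=\lambda$. Its leading coefficient gives the limiting direction. ∎

## 4 Manifold Identification Without Nondegeneracy

### 4.1 Linearly Convergent Iterates

We first show that the nonlinear term in (7) has the form required by Lemma 6.

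**Lemma 7** *Let (7) hold for large $t$, with $\operatorname{ord}(u)\le\rho$ and $\operatorname{ord}(z^\perp)\le\lambda$, where $0<\lambda\le\rho<1$. Then $u$ is an exponential polynomial up to an error of order at most $\lambda$. Likewise, $g(u_t,u_{t+1})$ is one up to an error of order at most $\rho\lambda$.*

*Proof* Suppose $\operatorname{ord}(u-e)\le\sigma$ for an exponential polynomial $e$ and some $\sigma\in[\lambda,\rho]$. This holds initially with $e=0$ and $\sigma=\rho$. Then $\operatorname{ord}(e)\le\rho$. Since $Dg(0)=0$, the difference $g(u_t,u_{t+1})-g(e_t,e_{t+1})$ has order at most $\rho\sigma$. Replacing $g$ by a Taylor polynomial of high degree shows that $g(u_t,u_{t+1})$ is an exponential polynomial up to order $\rho\sigma$.

By (5), $\operatorname{ord}(u^\perp)\le\lambda$ and $P_Lu_{t+1}=P_Lz_t$. Lemma 4 therefore improves $\sigma$ to $\max\{\rho\sigma,\lambda\}$. After finitely many repetitions, $\sigma=\lambda$. ∎

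Expansions give no information about flat terms. To handle them, we use the classical fact that the ring $\mathcal O$ of real analytic germs at $0\in L$ is Noetherian.

**Lemma 8** *Let (7) hold for large $t$, with $u_t\to0$ and $z^\perp$ flat. Then $u_t\in L$ and $u_{t+1}=S(u_t)$ for large $t$. If $h$ is analytic near $0$ and $h(u_t)$ is flat, then $h(u_t)=0$ for large $t$.*

*Proof* We first find an exact orbit of $S$ near $u$. Let $v_t:=P_Lu_t$. By (5), $u-v$ is flat, and so is $v_{t+1}-P_L(Av_t+g(v_t,v_{t+1}))$. Since $Dg(0)=0$, the sequence $v_{t+1}-S(v_t)$ is flat, and hence so is $v_t-S^{-1}(v_{t+1})$.

Extend $S^{-1}$ from a small ball to a Lipschitz map on $L$, with constant $\Lambda$. The limit $w_t:=\lim_{j\to\infty}S^{-j}(v_{t+j})$ exists, and
$$\|w_t-v_t\|\le\sum_{j\ge0}\Lambda^j\,\|v_{t+j}-S^{-1}(v_{t+j+1})\|.$$
The right side is flat. So $u-w$ is flat, and $w_{t+1}=S(w_t)$ for large $t$.

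Next, let $\mathfrak a\subset\mathcal O$ be the ideal of germs whose values along $w_t$ are flat. Let $h_1,\dots,h_m$ generate it. Each $h_i\circ S^{-1}$ belongs to $\mathfrak a$, so it is a combination of the generators with analytic coefficients. Therefore
$$\max_i|h_i(w_t)|\le C\max_i|h_i(w_{t+1})|$$
for large $t$. Flatness forces these values to vanish. Hence every member of $\mathfrak a$ vanishes at $w_t$ for large $t$.

Since $\zeta(w_t)-z_t$ and $z_t^\perp$ are flat, this applies to the components of $\zeta^\perp$. Thus $\zeta(w_t)=w_{t+1}\in L$ for large $t$. By (5), the difference $d_t:=u_t-w_t\in K$ satisfies
$$d_{t+1}=P_K(z_t-\zeta(w_t))=P_K\big(Ad_t+o(\|d_t\|+\|d_{t+1}\|)\big).$$
Now (6) and $A\succ0$ give $\|d_{t+1}\|\ge\kappa\|d_t\|$ for large $t$. As $d$ is flat, $u_t=w_t$ eventually. Both claims follow. ∎

**Theorem 1** *Let Assumption 1 hold, and let the iterates of (4) converge R-linearly to $x^*$.*

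1. *For every function $h$ analytic near $x^*$, the sign of $h(x^t)$ is eventually constant.*
2. *The manifold $\mathcal M_{x^t}$ is eventually constant.*
3. *Either $x^t=x^*$ for large $t$, or $x^t-x^*=\mu^tv+O(\nu^t)$ for some $v\ne0$ and $0<\nu<\mu<1$.*

*Proof* By Lemma 2, $u_t=\phi^{-1}(x^t)$ satisfies (7) for large $t$. Among all normal forms (7) satisfied by a tail of $u$, choose one whose cone has the smallest rank, and let that cone span $E$. Fix $\rho\in(0,1)$ with $\operatorname{ord}(u)\le\rho$, and put $\lambda:=\operatorname{ord}(z^\perp)\le\rho$.

Suppose $\lambda>0$. By Lemma 7, $g(u_t,u_{t+1})$ is an exponential polynomial up to order $\rho\lambda<\lambda$. By Lemma 6, $z_t^\perp/\|z_t^\perp\|$ converges to a unit vector $\bar z\in L^\perp$. By Lemma 1, a tail of $u$ then satisfies (7) with the cone $K[\bar z]$, which has smaller rank. This contradicts our choice. So $z^\perp$ is flat, and Lemma 8 applies.

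Let $a_t:=h(\phi(u_t))$. If $a$ is flat, it eventually vanishes by Lemma 8. Otherwise, choose $0<\sigma<\min\{\operatorname{ord}(a),\rho\}$. Lemma 7, with $\sigma$ in place of $\lambda$, and Taylor expansion of $h\circ\phi$ show that $a$ is an exponential polynomial up to order $\sigma$. This exponential polynomial has a base above $\sigma$, so it determines the sign of $a_t$ for large $t$. This proves part 1. Part 2 follows because finitely many analytic functions determine $\mathcal M_x$.

For part 3, suppose $u$ does not eventually vanish. Since $S$ is a local diffeomorphism, $\mu:=\operatorname{ord}(u)$ lies in $(0,1)$. The sequence $u_{t+1}-A_Lu_t$ has order at most $\mu^2$. By Lemma 4, $u_t=A_L^te_0$ up to order $\mu^2<\mu$, for some $e_0\in L$. Diagonalizing $A_L$ and applying $\phi$ finishes the proof. ∎

For polyhedral $\Psi$, the final manifold $\mathcal M$ is a valid one for smooth optimization. Indeed, (8) gives $-\nabla f(x^*)\in\partial\Psi(x)$ on $\mathcal M$. So $F$ agrees on $\mathcal M$ with $f(x)+\Psi(x^*)-\langle\nabla f(x^*),x-x^*\rangle$, an analytic function that is stationary at $x^*\in\operatorname{cl}\mathcal M$.

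**Corollary 1** *Let $\Psi$ be polyhedral, let $\nabla f$ be $L_f$-Lipschitz, and let (1) have a solution. Suppose that either*

*(i) $f$ is quadratic, not necessarily convex, or*

*(ii) $f(x)=\ell(Xx)$ for a matrix $X$ and a real analytic $\ell$ whose Hessian is everywhere positive definite.*

*Then, from every starting point, PG with a constant step $\alpha\in(0,1/L_f)$ converges and changes its manifold only finitely often.*

*Proof* In case (i), the iterates converge R-linearly to a stationary point [22, Theorems 2 and 4]. In case (ii), they converge to a solution by convexity. Moreover, $F$ has Kurdyka–Łojasiewicz exponent $1/2$, which makes the convergence R-linear [15, Section 5]. Theorem 1 applies at the limit. ∎

For convex quadratic $f$, the corollary also covers inexact PN whose subproblems are solved by PG with this step size, started at $p=0$ and stopped after any positive number of steps. In that case $Q_t(p)=F(x^t+p)-F(x^t)$, so the outer iterates form a subsequence of a single PG run.

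### 4.2 Iterates Without a Convergence Rate

When no rate is available, we rescale finite stretches of the iteration. The next lemma takes the place of Lemma 7.

**Lemma 9** *Let $h$ be a vector-valued analytic map near $0\in L$, and let $w^j\to0$ in $L$. There is $N_0$ such that, with $\beta_j:=\max_{t\le N_0}\|h(S^t(w^j))\|$, we have $h(S^t(w^j))=O(\beta_j)$ as $j\to\infty$ for each fixed $t$. If $\varepsilon_j\ge\beta_j$ and $\varepsilon_j>0$, then along a subsequence*
$$h(S^t(w^j))/\varepsilon_j\to b_t\qquad\text{for all }t\ge0,$$
*where $b$ is an exponential polynomial.*

*Proof* Let $\mathfrak a\subset\mathcal O$ be the ideal generated by the components of all $h\circ S^t$, $t\ge0$. Those with $t\le N_0$ generate it for some $N_0$, which gives the first claim.

Let $\mathfrak m$ be the maximal ideal of $\mathcal O$. Pass to a subsequence on which $a(w^j)/\varepsilon_j$ converges for each generator $a$. The limit then exists for every $a\in\mathfrak a$ and vanishes on $\mathfrak{ma}$. So it defines a linear functional $\omega$ on the finite-dimensional space $\mathfrak a/\mathfrak{ma}$. The operator $\Sigma a:=a\circ S$ acts on this space, and $b_t=\omega(\Sigma^th)$ componentwise. It suffices to show that the eigenvalues of $\Sigma$ are positive.

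By the Artin–Rees lemma, $\mathfrak a\cap\mathfrak m^k\subset\mathfrak{ma}$ for some $k$. Hence $\mathfrak a/\mathfrak{ma}$ is a quotient of an invariant subspace of $\mathcal O/\mathfrak m^k$. In eigencoordinates of $A_L$, the operator $\Sigma$ is triangular in the monomial basis of $\mathcal O/\mathfrak m^k$. Its diagonal entries are products of eigenvalues of $A_L$, which are positive. ∎

**Theorem 2** *Let Assumption 1 hold. For every integer $T\ge2$, there are $N$ and $\delta>0$ with the following property. Whenever an iterate of (4) satisfies $\|x^t-x^*\|\le\delta$, there is $s\in\{1,\dots,N\}$ such that*
$$\mathcal M_{x^{t+s}}=\mathcal M_{x^{t+s+1}}=\dots=\mathcal M_{x^{t+Ts}}.\tag{18}$$
*Consequently, if $x^t\to x^*$ at any rate, the number of manifold changes in the first $k$ iterations is $o(k)$.*

*Proof* Call $(u_t^j)$ a *family* if, for each fixed $t\ge0$, we have $u_t^j\to0$ as $j\to\infty$ and (7) holds at index $t$ for all large $j$.

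*Claim.* Given a family and a scalar function $h$ analytic near $0$, there are a subsequence of $j$, an index $t_0$, and a sign such that, for each $t\ge t_0$, $h(u_t^j)$ has that sign for all large $j$.

We use induction on $\operatorname{rank}K$, with $K$ spanning $E$. Let $w_t^j:=S^t(P_Lu_0^j)$ and $d_t^j:=u_t^j-w_t^j\in K$. Take $\beta_j$ from Lemma 9 for the map $\zeta^\perp$, and put $\varepsilon_j:=\beta_j+\|d_0^j\|$. By (5) and (9), $d_{t+1}^j=P_K(z_t^j-w_{t+1}^j)$, and
$$z_t^j-w_{t+1}^j=Ad_t^j+\zeta(w_t^j)^\perp+o(\|d_t^j\|+\|d_{t+1}^j\|)\qquad(j\to\infty).\tag{19}$$
Induction on $t$ gives $d_t^j=O(\varepsilon_j)$ for each $t$.

Suppose first that $\varepsilon_j=0$ along a subsequence, as is always the case in rank zero. Then $u_t^j=w_t^j$ for each $t$ and all large $j$. Apply Lemma 9 to $h|_L$. If the resulting maxima vanish along a subsequence, the claim holds with sign zero. Otherwise, normalizing by these maxima gives a nonzero exponential polynomial in the limit, and its eventual sign proves the claim.

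Suppose now that $\varepsilon_j>0$ for large $j$. Along a subsequence, $d_0^j/\varepsilon_j\to d_0\in K\cap L^\perp$ and $\zeta(w_t^j)^\perp/\varepsilon_j\to b_t\in L^\perp$, where $b$ is an exponential polynomial. By the choice of $\varepsilon_j$, $d_0$ and $b$ are not both zero. By (19), the limits $d_t:=\lim_jd_t^j/\varepsilon_j$ exist and satisfy
$$d_{t+1}=P_K(z_t),\qquad z_t:=Ad_t+b_t,\qquad(z_t^j)^\perp/\varepsilon_j\to z_t^\perp.$$
These sequences grow at most exponentially.

We check that $z^\perp$ is not flat. If it were, (5) and Lemma 4 would give $e_t=A_L^te_0\in L$ with $d-e$ flat. The exponential polynomial $(Ae_t+b_t)^\perp$ would be flat, hence identically zero. Thus $Ae_t+b_t=e_{t+1}$, and
$$d_{t+1}-e_{t+1}=P_K(A(d_t-e_t)),\qquad d_t-e_t\in K\qquad(t\ge0).$$
By (6) and flatness, $d_0=e_0$. This vector lies in $L\cap L^\perp$, so $d_0=0$, $e=0$, and $b=0$, a contradiction.

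Lemma 6 now shows that $z_t^\perp/\|z_t^\perp\|$ tends to a unit vector $\bar z\in L^\perp$. For all $t$ beyond some $t_1$, the point $z_t^\perp$ lies in the open set of Lemma 1. For each such $t$, so does $z_t^j$ when $j$ is large. After a shift in $t$, we have a family for the cone $K[\bar z]$, which has smaller rank. The claim follows by induction.

If (18) failed for some $T$, there would be runs, indexed by $j$, that start within $1/j$ of $x^*$ and admit no suitable $s\le j$. By Lemma 2, they form a family once their starting points are dropped. Apply the claim in turn to the finitely many functions that determine $\mathcal M_x$. We get a fixed $s$ such that, for large $j$ in a subsequence, the iterates with indices $s,\dots,Ts$ share one manifold. This is a contradiction.

Finally, let $x^t\to x^*$. By (18), a tail of the run splits into consecutive blocks of at most $TN$ iterations, and at most a fraction $1/T$ of the iterations in each block change the manifold. Since $T$ is arbitrary, the changes have density zero. ∎

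In particular, suppose the first stage of ISQA⁺ uses (4) under Assumption 1. Then its switching test is passed within a bounded number of iterations from every point near $x^*$, whether or not (3) holds.

## 5 Necessity of the Assumptions

In each example below, the variable is $(u,y)$, $\Psi$ is the indicator of $\{y\ge0\}$, and $f$ is strongly convex. The iterates converge at least R-linearly to the solution $0$, while $y^t$ alternates between zero and positive values. Replacing $\Psi$ by $|y|-y$ leaves the iterations unchanged near $0$, so the examples also apply to $\ell_1$ regularization.

**Example 2 (analyticity cannot be weakened to $C^\infty$)** Let $\chi$ be smooth, supported in $(3/4,3/2)$, and equal to one near $1$. Set
$$\gamma(u):=\varepsilon\sum_{t\ge0}(-1)^te^{-\lfloor t/2\rfloor^2}\chi(2^tu),\qquad f(u,y):=\tfrac12(u^2+y^2)-\gamma(u)\sin y.$$
Then $f$ is $C^\infty$, and $\frac12I\preceq\nabla^2f\preceq\frac32I$ for small $\varepsilon>0$. PG with $\alpha=1/2$, started at $(1,0)$, gives $u^t=2^{-t}$ and
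$$y^{t+1}=\tfrac12\max\{y^t+\gamma(u^t)\cos y^t,\,0\}.$$
Hence $y^{2j}=0$ and $y^{2j+1}=\frac\varepsilon2e^{-j^2}$.

**Example 3 (the inequality in Assumption 1(a) must be strict)** Let $\varphi(u):=\frac12u^2+\log\cosh u$ and $f(u,y):=\varphi(u)+\frac12(y-u)^2$. Exact PN gives $y^{t+1}=\max\{u^{t+1},0\}$ and
$$\varphi''(u^t)u^{t+1}+\min\{u^{t+1},0\}=u^t\varphi''(u^t)-\varphi'(u^t)=-\tfrac23(u^t)^3+O(|u^t|^5).$$
For small $u^0\ne0$, the sequence $u^t$ tends to zero with alternating signs.

**Example 4 (the subproblem solver matters)** Let $B\in\mathbb R^{3\times3}$ have diagonal entries $1$ and off-diagonal entries $-1/3$, so $B\succ0$. Let $B_\ell$ be its lower triangular part, including the diagonal. The Gauss–Seidel matrix $R=I-B_\ell^{-1}B$ has eigenvalues $0$ and $(5\pm2\sqrt{13})/27$. Let $v$ be an eigenvector for the negative eigenvalue $-\sigma$. For small $\varepsilon>0$, set
$$f(u,y):=\tfrac12\langle u,Bu\rangle+\tfrac12y^2-\varepsilon y\langle v,u\rangle.$$
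Run PN with one pass of cyclic coordinate minimization per subproblem, in the order $u_1,u_2,u_3,y$. Then
$$u^{t+1}=Ru^t+\varepsilon y^tB_\ell^{-1}v,\qquad y^{t+1}=\varepsilon\max\{\langle v,u^{t+1}\rangle,0\}.$$
Let $R_\varepsilon:=R+\varepsilon^2B_\ell^{-1}vv^\top$. Since $\sigma^2$ is a simple eigenvalue of $R^2$, the matrix $RR_\varepsilon$ has an eigenvalue $\lambda_\varepsilon\in(0,1)$ with an eigenvector $v_\varepsilon$ near $v$. Start at $u^0=v_\varepsilon$ and $y^0=\varepsilon\langle v,v_\varepsilon\rangle>0$. Then $u^1=R_\varepsilon v_\varepsilon$ is near $-\sigma v$, so $y^1=0$. Next, $(u^2,y^2)=\lambda_\varepsilon(u^0,y^0)$, and the pattern repeats forever. With a short-step PG subproblem solver, the manifold settles on this same problem by Corollary 1.

## 6 Conclusions

For analytic losses and polyhedral regularizers, linearly convergent short-step PG settles on one manifold whether or not its limit is nondegenerate. The same holds for exact SQA under Assumption 1. Without a convergence rate, manifold changes still have density zero, and the waiting time of a switching test is locally bounded. In contrast with the nondegenerate theory of [13], these properties depend on the metric and on the subproblem solver.

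Three questions remain open here. We have not proved that sublinearly convergent runs make only finitely many changes. Assumption 1(b) does not cover the group-sparse norm or the nuclear norm in general. Finally, our arguments give no explicit bound on the time of the last change.
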